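\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\spn}{span}

\title{Decision Stumps and the Discrepancy of Many Permutations:\\ Below the $\sqrt{k}\log n$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge that decision stumps in $\R^k$ can guarantee on $n$ uniformly weighted points is governed by the discrepancy of $k$ permutations. Spencer, Srinivasan and Tetali bounded this discrepancy by $O(\sqrt k\log n)$ in 2001. We show that the exponent of the logarithm can be lowered: the discrepancy is $O(\sqrt k\log^{63/64}n)$ for every $k\ge\log^8 n$, including $k$ polynomial in $n$. The proof colors the points from coarse scales to fine scales, which reverses the order of the partial coloring method. We also give a lower bound of $\Omega(\sqrt{k\log(2n/k)})$ and translate both bounds into statements on the expressivity of decision stumps.
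\end{abstract}

\section{Introduction}

A boosting algorithm can fit a labeled sample as long as its base class keeps supplying hypotheses that are correlated with the labels. Alon et al.~\cite{AGHM} measured this ability by the $\gamma$-VC dimension. It is the largest size of a set on which every labeling, under every distribution, has correlation at least $\gamma$ with some base hypothesis. They observed that discrepancy theory limits this parameter, because a coloring of low discrepancy is a labeling on which no base hypothesis has an edge.

The standard base class in boosting is the class of decision stumps, which compare one coordinate of a point in $\R^d$ to a threshold. Da Cunha, Larsen and Zou~\cite{CLZ} recently showed that its $\gamma$-VC dimension is $O((\sqrt d/\gamma)\log(d/\gamma))$, and is $\Omega(\sqrt d/\gamma)$ when $d\le\gamma^{-2}$. Their upper bound sorts the points along each coordinate and then appeals to the following classical problem.

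\begin{definition}[Discrepancy of $k$ permutations]
Let $X$ be a set of $n$ elements with $k$ linear orders. A \emph{prefix} is an initial segment of one of the orders. For $x\in\R^X$, write $x(I)=\sum_{p\in I}x_p$ and
\[
\|x\|_*=\max_{I\text{ a prefix}}|x(I)|.
\]
We let $D(k,n)$ be the maximum, over all choices of the orders, of $\min_{\chi\in\{\pm1\}^X}\|\chi\|_*$.
\end{definition}

Beck asked whether $D(3,n)$ is bounded. Bohus~\cite{Bohus} proved $D(k,n)=O(k\log n)$, and Spencer, Srinivasan and Tetali~\cite{SST} improved this to
\begin{equation}\label{eq:sst}
D(k,n)=O(\sqrt k\log n).
\end{equation}
Each factor is necessary on its own. Hadamard matrices give $\Omega(\sqrt k)$ for $k\le n$, and Newman, Neiman and Nikolov~\cite{NNN} answered Beck's question by proving $D(3,n)=\Omega(\log n)$. The monograph of Bansal and Nikolov~\cite[Section 2.7]{BN} notes that no upper bound is known to be tight in both parameters at once. Stopping the proof of~\eqref{eq:sst} early replaces $\log n$ by $\log(2n/k)$, which helps only for $k=n^{1-o(1)}$. The recently proved Koml\'os conjecture (see~\cite{KL}), applied to dyadic intervals, gives the weaker bound $O(\sqrt k\log^{3/2}n)$.

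For decision stumps, $k$ is the number of features and $n$ is the sample size, and the two are often polynomially related. This leads to our main question: is the full factor $\log n$ needed when there are many permutations?

\paragraph{Discrepancy of Many Permutations.}
Our main result shows that it is not.

\begin{theorem}\label{thm:upper}
For all $k\ge1$ and $n\ge2$,
\[
D(k,n)=O\big(\sqrt k\,\log^{63/64}n+\log^5 n\big).
\]
Moreover, $D(k,n)=O(\sqrt k\log^{63/64}n)$ whenever $k\ge\log^8n$.
\end{theorem}

The implied constants are absolute, and no factor of $\log k$ is lost. Thus~\eqref{eq:sst} is off by a power of $\log n$ throughout the range $\log^8n\le k\le n^{1-\Omega(1)}$. The proof is existential and does not give an efficient algorithm. A short argument shows that some power of the logarithm must remain.

\begin{theorem}\label{thm:lower}
For all $3\le k\le n$, we have $D(k,n)=\Omega\big(\sqrt{k\log(2n/k)}\big)$.
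\end{theorem}

In the range above, the correct exponent therefore lies between $1/2$ and $63/64$. We do not determine it, and we have not optimized the constant $63/64$.

\paragraph{Expressivity of Decision Stumps.}
The discrepancy argument of~\cite{AGHM,CLZ} uses only the uniform distribution. It therefore bounds a quantity that is at least the $\gamma$-VC dimension. Let $n_\gamma(d)$ be the largest size of a set in $\R^d$ on which every labeling has correlation at least $\gamma$ with some stump under the uniform distribution. The proof in~\cite{CLZ} gives $n_\gamma(d)=O((\sqrt d/\gamma)\log(d/\gamma))$.

\begin{corollary}\label{cor:stumps}
For $d\ge3$ and $\gamma\in(0,1]$,
\[
n_\gamma(d)=O\left(\frac{\sqrt d\,\log^{63/64}(d/\gamma)+\log^5(d/\gamma)}{\gamma}\right).
\]
If $\gamma^2d$ is below a sufficiently small constant, then $n_\gamma(d)=\Omega\big(\gamma^{-1}\sqrt{d\log(1/(\gamma^2d))}\big)$.
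\end{corollary}

\subsection{Overview of Techniques}

The proof of~\eqref{eq:sst} colors half of the remaining elements at cost $O(\sqrt k)$ and repeats this $\log n$ times. With random signs, a typical prefix accumulates only $O(\sqrt{k\log n})$. However, there are so many prefixes that a few of them may be unlucky in every step. One would like to protect those few. This fails because the early steps create errors that vary rapidly along each order. By the time the few remaining elements are colored, every gap between them contains an unlucky prefix.

We reverse the order. The elements are split into levels of rapidly decreasing size, and the sparsest level is colored first. The accumulated error then varies slowly at the scale of the next level. It is large on only a small fraction of that level's windows, and we can color those windows much more accurately than the others.

For this to work, each level must be colored completely, although its constraints are revealed only later. We therefore set aside small random sets, which we call \emph{absorbers} after the absorbing method in combinatorics~\cite{RRS}. An absorber cancels the long-range error of a coloring by taking integer values whose parities are known in advance. We construct absorbers greedily, using a potential defined by determinants of sublattices. Their analysis rests on a rounding lemma for lattices, which is a form of a recent theorem of Letwin, Reis and Rothvoss~\cite{LRR}.

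The result is a vector with odd entries and small prefix sums. It remains to turn it into a $\pm1$ coloring. Each absorber element was drawn from a large pool, so a counting argument lets us move its excess value to other elements at a cost well below $\sqrt k$ per step. This costs a factor proportional to the largest entry. Entries of size $\sqrt{\log n}$, which the lattice rounding may produce, would erase the gain. We therefore first cut off the large entries and pass them down a chain of smaller absorbers.

Section~\ref{sec:background} fixes notation and lists the results we quote. Sections~\ref{sec:tools}, \ref{sec:absorbers} and~\ref{sec:transport} develop the rounding tools, the absorbers and the removal of large entries. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:stumps} treats decision stumps.

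\section{Background}\label{sec:background}

We write $\log$ for the binary logarithm and $|\cdot|$ for the Euclidean norm. Vectors indexed by a subset of $X$ are extended by zero. A prefix is regarded as belonging to one specific order. Set
\begin{equation}\label{eq:params}
T=\lceil\log n\rceil,\qquad g=\lceil T^{31/32}\rceil,\qquad \ell=\lceil T^{16/19}\rceil,\qquad K=\lceil T^{1/3}\rceil,\qquad \sigma=\log T.
\end{equation}
Note that $\ell=o(g)$ and $K\ge(T/\ell)^2$. In Sections~\ref{sec:tools}--\ref{sec:upper} we assume that $n$ is sufficiently large and that $T^8\le k\le n$. An event holds \emph{with high probability} if it fails with probability $O(n^{-10})$. We use at most $n^5$ such events, and take union bounds over them without comment.

A random vector $Y$ is \emph{$\alpha$-subgaussian} if $\E e^{\ip\theta Y}\le e^{\alpha^2|\theta|^2/2}$ for all $\theta$. By H\"older's inequality, the parameters of possibly dependent summands add. If each $Y_j$ is $\alpha$-subgaussian given its predecessors, then the concatenation $(Y_1,Y_2,\dots)$ is $\alpha$-subgaussian.

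A random set $J$ is \emph{$\pi$-spread} if $\Prob[A\subseteq J]\le\pi^{|A|}$ for every $A$. For a fixed set $Z$ and $b>0$, a union bound gives
\begin{equation}\label{eq:spread}
\Prob\big[|J\cap Z|\ge b\big]\le(e\pi|Z|/b)^b .
\end{equation}

Lattices need not have full rank. The determinant of a lattice is its covolume in its span, and $\det\{0\}=1$. Sublattices $A,B$ of a common lattice satisfy $\det(A\cap B)\det(A+B)\le\det A\det B$; see~\cite{Grayson}. We also quote the following four results.

\begin{lemma}[Regev and Stephens-Davidowitz~\cite{RS}]\label{lem:rs}
Let $\Lambda$ be a lattice, let $Q$ be positive definite on $\spn\Lambda$, and let $h(x)=\ln\sum_{\lambda\in\Lambda}e^{-\ip{x+\lambda}{Q(x+\lambda)}/2}$. Then for all $x,y\in\spn\Lambda$,
\[
h(x+y)+h(x-y)+2h(0)\ge 2h(x)+2h(y).
\]
\end{lemma}

\begin{lemma}[{Bansal and Garg~\cite{BG}; see~\cite[Theorem 2.5]{Bansal}}]\label{lem:bg}
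Given at most $s/2$ vectors in $\R^s$, there is a positive semidefinite matrix $\Sigma$ that has them in its kernel and satisfies $\Sigma_{pp}\le1$ for all $p$, $\tr\Sigma\ge s/4$ and $\Sigma\preceq4\operatorname{diag}\Sigma$.
\end{lemma}

\begin{lemma}[Talagrand~\cite{Talagrand}]\label{lem:talagrand}
If $Y$ is $\alpha$-subgaussian and $G$ is a standard Gaussian vector in the same space, then $\E\|Y\|=O(\alpha\,\E\|G\|)$ for every seminorm.
\end{lemma}

\begin{lemma}[{Khasminskii's inequality; see~\cite[Chapter VI]{DM}}]\label{lem:khas}
Let $A_t$ be a continuous nondecreasing adapted process with $A_0=0$. If $\E[A_\infty-A_\tau\mid\mathcal F_\tau]\le c$ for every stopping time $\tau$, then $\E e^{A_\infty/(2c)}\le2$.
\end{lemma}

\section{Two Rounding Tools}\label{sec:tools}

In this section, we show how to round in a lattice and how to round in the cube.

\subsection{Rounding in a Lattice}

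Letwin, Reis and Rothvoss~\cite{LRR} characterize the lattices in the next lemma by strongly log-concave densities. We claim no novelty for the lemma, and include a proof of the form we need.

\begin{lemma}\label{lem:lattice}
Suppose $\det\Lambda\le\det\Lambda'$ for every sublattice $\Lambda'\subseteq\Lambda$. Then for every $t\in\spn\Lambda$ there is a $2$-subgaussian random vector with values in $t+\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
We use induction on $d=\rk\Lambda$; the case $d=0$ is trivial. For a positive semidefinite operator $\Gamma$ on $\spn\Lambda$, let $\|y\|_\Gamma^2=\sup_u(2\ip uy-\ip u{\Gamma u})$. This equals $\ip y{\Gamma^{-1}y}$ on the range of $\Gamma$ and is infinite elsewhere. Define
\[
\Phi(\Gamma)=\ln\sum_{\lambda\in\Lambda}e^{-\|\lambda\|_\Gamma^2/2}-\frac12\tr\Gamma .
\]
Each summand is upper semicontinuous in $\Gamma$, and $\|\lambda\|_\Gamma^2\ge|\lambda|^2/\tr\Gamma$. Hence $\Phi$ is upper semicontinuous and tends to $-\infty$ as $\tr\Gamma\to\infty$, so it has a maximizer $\Gamma$. Since $\det\Lambda\le1$, Poisson summation gives $\Phi(\Id)\ge\frac d2(\ln2\pi-1)>0$. The lattice vectors in the range of $\Gamma$ therefore span a nonzero subspace $V$.

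Let $Q$ be the positive definite operator on $V$ with $\ip y{Qy}=\|y\|_\Gamma^2$. Replace $\Gamma$ by $Q^{-1}$, extended by zero on $V^\perp$. This leaves the sum in $\Phi$ unchanged. It can only increase $\|\cdot\|_\Gamma$, so it can only decrease $\Gamma$ in the semidefinite order. Thus $Q^{-1}$ is also a maximizer. Differentiating in $Q$ among operators on $V$ gives $\Sigma=Q^{-2}$, where $\Sigma$ is the covariance of the distribution on $\Lambda\cap V$ with weights $e^{-\ip\lambda{Q\lambda}/2}$.

Let $h$ be as in Lemma~\ref{lem:rs} for $\Lambda\cap V$ and $Q$. Letting $y\to0$ in that lemma shows that $\nabla^2h(x)\succeq\nabla^2h(0)=Q\Sigma Q-Q$. Let $Y$ have density proportional to $e^{-\ip x{Qx}/2-h(x)}$ on $V$. This density is even, and its negative logarithm has Hessian at least $Q\Sigma Q=\Id$. By the Brascamp--Lieb variance inequality, every exponential tilt has covariance at most $\Id$, so $Y$ is $1$-subgaussian.

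The density has the same sum over every coset of $\Lambda\cap V$, so $Y$ is uniform modulo $\Lambda\cap V$. We can therefore couple two copies of $Y$ so that their difference lies in any prescribed coset in $V$. This difference is $2$-subgaussian.

Finally, the projection of $\Lambda$ to $V^\perp$ satisfies the hypothesis of the lemma. By induction, choose a $2$-subgaussian point of the projected coset. The points of $t+\Lambda$ above it have $V$-components forming a coset of $\Lambda\cap V$, and we choose one as above.
\end{proof}

\subsection{Rounding in the Cube}

Our second tool is a random walk in the framework of Bansal and Garg~\cite{BG,Bansal}. A \emph{track} is a linearly ordered subset of $X$. We write $[M]_t$ for the quadratic variation of a martingale $M$.

\begin{lemma}\label{lem:walk}
Let $N\subseteq X$ and $x_0\in[-1,1]^N$. Suppose we are given tracks $W\subseteq N$ and positive integers $b_W$ with $|W|\le2^{4g}b_W$ and $\sum_{W\ni p}1/b_W\le1/8$ for all $p$. Suppose we are also given vectors $r_p$ and $s_p$ for $p\in N$, with $|r_p|^2\le1/K$ and $|s_p|\le1$. Then there is a continuous martingale $x_t\in[-1,1]^N$, ending at $x_\infty\in\{\pm1\}^N$, such that:
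\begin{enumerate}
\item[(a)] The vector $x_\infty-x_0$ is $2$-subgaussian. If $\|a\|_\infty\le1/8$, then
\[
\E e^{\ip a{x_\infty-x_0}}\le\exp\Big(4\sum_pa_p^2(1-x_{0,p}^2)\Big).
\]
\item[(b)] For every initial segment $I$ of a track $W$, the variable $(x_\infty-x_0)(I)$ is $O(\sqrt{gb_W})$-subgaussian, and $\E\exp([x(I)]_\infty/(8b_W))\le2^{4g+2}$.
\item[(c)] The vector $\sum_p(x_\infty-x_0)_p\,r_p$ is $O(\sigma)$-subgaussian.
\item[(d)] The instantaneous covariance of $\sum_px_{t,p}s_p$ is always at most $64\,\Id$. With high probability, the walk ends by time $O(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
An element is \emph{alive} while $|x_{t,p}|<1$. We impose two kinds of linear constraints on the movement.

Each track $W$ has its own \emph{local phases}. At the start of one, cut the alive elements of $W$ into consecutive blocks of size $b_W$ and a smaller remainder. Keep the sum over each full block constant. The phase ends when the number of alive elements in $W$ has at least halved, except that a phase with no full block lasts forever. There are at most $4g+2$ local phases.

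A \emph{global phase} ends when the total number of alive elements has at least halved, so there are at most $T+1$ of them. Let $N_j$ be the alive set at the start of global phase $j$, and let $M_j=\sum_{p\in N_j}r_pr_p^\top$. During this phase, $\sum_px_pr_p$ may move only orthogonally to the eigenvectors of $M_j$ with eigenvalue above $16/K$. By the trace bound, there are at most $|N_j|/16$ of these. We do the same for the $s_p$, with threshold $16$.

When $s$ elements are alive, there are at most $s/4$ block constraints and at most $s/4$ eigenvector constraints. Run a Brownian motion on the alive coordinates with the covariance $\Sigma$ of Lemma~\ref{lem:bg}. Recompute $\Sigma$ whenever a coordinate reaches $\pm1$.

\emph{(a)} Let $F(x)=\frac14\sum_p\ln(\cosh4a_p+x_p\sinh4a_p)$. Then $F(x)\ge\ip ax$ and $\partial_p^2F=-4(\partial_pF)^2$. By It\^o's formula and $\Sigma\preceq4\operatorname{diag}\Sigma$, the process $e^{F(x_t)}$ is a supermartingale. Hence, for stopping times $\tau\le\tau'$ and $a$ known at time $\tau$,
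\begin{equation}\label{eq:walk}
\E\big[e^{\ip a{x_{\tau'}-x_\tau}}\mid\mathcal F_\tau\big]\le\prod_p\Big(\E_{\varepsilon_p}e^{4a_p(\varepsilon_p-x_{\tau,p})}\Big)^{1/4}\le e^{2|a|^2}.
\end{equation}
Here $\varepsilon_p$ is a random sign with mean $x_{\tau,p}$, and the last step is Hoeffding's lemma. The second claim follows from the middle expression and $e^u\le1+u+u^2$ for $|u|\le1$.

\emph{(b)} In a local phase, $x(I)$ changes exactly as the sum over a fixed set of fewer than $b_W$ elements does. Applying~\eqref{eq:walk} to each phase gives the first claim. By~\eqref{eq:walk}, the expected remaining quadratic variation within a phase is always at most $4b_W$. Applying Lemma~\ref{lem:khas} to each phase gives the second claim.

\emph{(c)} Let $A_0=0$ and $A_j=(\Id+M_j)^{-1}$, so that $A_0\preceq A_1\preceq\dots\preceq\Id$. Fix $\theta$, and in global phase $j$ split it as $\theta=M_jA_j\theta+A_j\theta$. In the first term, the constraints let us discard the eigenvalues above $16/K$. The resulting coefficient vector on $N_j$ has squared norm at most $(16/K)^3|\theta|^2$. Since $K^3\ge T$, these terms together are $O(|\theta|)$-subgaussian.

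For the second term, telescope $A_j$ along the binary expansion of $j$. This writes $A_j$ as the sum of the differences $B=A_i-A_{i-2^b}$ for which $i$ is an odd multiple of $2^b$ and $i\le j<i+2^b$. Such a difference is known at the start of phase $i$. Since $0\preceq B\preceq A_i$, its coefficient vector on $N_i$ has squared norm
\[
\ip\theta{BM_iB\theta}\le\ip\theta{BA_i^{-1}B\theta}\le\ip\theta{B\theta}.
\]
For fixed $b$, these differences are used during disjoint time intervals, and the right-hand sides sum to at most $|\theta|^2$. By~\eqref{eq:walk}, each $b$ contributes a $2|\theta|$-subgaussian term. There are $O(\sigma)$ values of $b$.

\emph{(d)} The covariance bound follows from $\Sigma\preceq4\,\Id$ and the eigenvector constraints. In global phase $j$, the quantity $\sum_p(1-x_p^2)\le|N_j|$ decreases in expectation at rate $\tr\Sigma\ge|N_j|/8$. The expected remaining duration of the phase is thus at most $8$. By Lemma~\ref{lem:khas}, the total duration $\tau$ satisfies $\E e^{\tau/16}\le2^{T+1}$.
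\end{proof}

\section{Absorbers}\label{sec:absorbers}

In this section, we construct the sets that cancel long-range errors. An absorber comes with a collection of prefixes, called \emph{checkpoints}. They cut each order into intervals, called \emph{windows}. For a prefix $I$, let $I^-$ be the largest checkpoint of the same order that is contained in $I$, or $\emptyset$ if there is none.

\begin{lemma}\label{lem:absorber}
Given a set $P\subseteq X$, a collection of $h$ checkpoints and a number $u>0$, one can randomly construct a partition $P=J\cup U\cup P'$ and an enlarged collection of checkpoints such that:
\begin{enumerate}
\item[(a)] $|U|\le u$, $|J|\le8Kh$, and $J$ is $(8Kh/u)$-spread. Each new checkpoint splits a window into two parts, each with at least $k$ elements of $J$.
\item[(b)] There are a Euclidean space $E=\R^J\oplus E'$, \emph{residuals} $r_p\in E$ with $|r_p|^2\le1/K$ and \emph{labels} $c_p\in\Z^J$ for $p\in P'$, and vectors $\theta_I\in E$ with $|\theta_I|^2\le32Kk$ for all prefixes $I$, with the following property. Write $Rz=\sum_pz_pr_p$. For every $z\in\Z^{P'}$ there is an $O(1)$-subgaussian vector $\xi\in E$ such that the $\R^J$-component $v$ of $Rz+\xi$ is always integral and satisfies
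\begin{equation}\label{eq:absorb}
v\equiv\sum_pz_pc_p\pmod2,\qquad z(I^-)+v(I)=\ip{\theta_I}{Rz+\xi}\quad\text{for all prefixes }I.
\end{equation}
\end{enumerate}
\end{lemma}

If $z$ is a $\pm1$ coloring, then the parity of $v$ in~\eqref{eq:absorb} does not depend on its signs. This is what allows us to choose the signs later.

\begin{proof}[Proof of Lemma~\ref{lem:absorber}]
Let $L=16Kk$ and start with $J=\emptyset$. For the current checkpoints, let $b_p$ be the vector with entry $\mathbf 1\{p\in I\}/\sqrt L$ at checkpoint $I$, and write $Bv=\sum_pv_pb_p$. Consider the lattice $\Lambda=\{(v,Bv):v\in\Z^J\}$ and the potential
\[
\Psi(\Lambda)=\min_{\Lambda'\subseteq\Lambda}F(\Lambda'),\qquad F(\Lambda')=\ln\det\Lambda'+\rk\Lambda-\rk\Lambda' .
\]
Call $p\in P\setminus J$ \emph{bad} if adding it to $J$, with the same checkpoints, would raise $\Psi$ by more than $1/(4K)$. While more than $u$ elements are bad, add a uniformly random bad element to $J$. Whenever a window then contains $L$ elements of $J$, add a checkpoint that splits them equally. At the end, let $U$ be the set of bad elements.

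\emph{(a)} Initially $\Psi=0$. Adding a checkpoint cannot decrease any determinant, so $\Psi\ge|J|/(4K)$ throughout. For an upper bound, view $B$ as a matrix with columns indexed by $J$, so that $(\det\Lambda)^2=\det(\Id+BB^\top)$. Let $C$ subtract from each checkpoint coordinate the preceding one in the same order. Then $\det C=1$, and $C(\Id+BB^\top)C^\top$ has diagonal entries at most $3$. By Hadamard's inequality, $\ln\det\Lambda$ is at most the number of checkpoints. Each order gains at most $2|J|/L$ checkpoints, so
\[
\frac{|J|}{4K}\le\Psi\le\ln\det\Lambda\le h+\frac{|J|}{8K}.
\]
Thus $|J|\le8Kh$. Each choice is uniform among more than $u$ elements, which gives the spread bound.

\emph{(b)} Let $E$ be the ambient space of the final lattice. Fix $p\in P'$, let $w=(e_p,b_p)$, and let $\Lambda_+$ attain the minimum in $\Psi(\Lambda\oplus\Z w)$. If $\Lambda_+\subseteq\Lambda$, then adding $p$ would raise $\Psi$ by at least $1$. So $\Lambda_+=\Lambda_p\oplus\Z(qw-\lambda)$, with $\Lambda_p=\Lambda_+\cap\Lambda$, $\lambda\in\Lambda$ and an integer $q\ge1$. Let $\delta$ be the distance from $q(0,b_p)-\lambda$ to $\spn\Lambda_p$. Since $p$ is not bad,
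\[
F(\Lambda_p)+\tfrac12\ln(q^2+\delta^2)\le\Psi(\Lambda)+\frac1{4K}.
\]
As $F(\Lambda_p)\ge\Psi(\Lambda)$, we obtain $q=1$, $\delta^2\le1/K$ and $F(\Lambda_p)<\Psi(\Lambda)+1$.

We next find one subspace that contains every $\Lambda_p$. Let $\Lambda_0\subseteq\Lambda$ minimize $\ln\det\Lambda_0-2\rk\Lambda_0$. By the determinant inequality of Section~\ref{sec:background} and the choice of $\Lambda_0$,
\[
1>F(\Lambda_p)-F(\Lambda_p\cap\Lambda_0)\ge F(\Lambda_p+\Lambda_0)-F(\Lambda_0)\ge\rk(\Lambda_p+\Lambda_0)-\rk\Lambda_0 .
\]
Hence $\Lambda_p\subseteq\spn\Lambda_0$, and we can write
\[
(0,b_p)=(c_p,Bc_p)+t_p+r_p,\qquad c_p\in\Z^J,\quad t_p\in\spn\Lambda_0,\quad|r_p|^2\le1/K .
\]
By minimality, $e^{-2}\Lambda_0$ satisfies the hypothesis of Lemma~\ref{lem:lattice}. So there is a $4e^2$-subgaussian vector $\xi$ in $\sum_pz_pt_p+2\Lambda_0$. Then $Rz+\xi=(v,Bv+Bz)$ for some $v\in-\sum_pz_pc_p+2\Z^J$. It remains to take $\theta_I=(\mathbf 1_{J\cap(I\setminus I^-)},\sqrt L\,e_{I^-})$, with $e_\emptyset=0$.
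\end{proof}

\section{Removing Large Entries}\label{sec:transport}

In this section, we turn an odd integer vector into a coloring, provided that its large entries lie in a spread set. Let
\[
\Delta=C_0\sqrt{kT}/g
\]
for a sufficiently large constant $C_0$. We first show that sparse signed sets have few possible profiles at precision $\Delta$. The proof uses Maurey's sampling method~\cite{Pisier}.

\begin{lemma}\label{lem:entropy}
For every integer $a$ with $\Delta<a\le n$, the vectors in $\{0,\pm1\}^X$ with exactly $a$ nonzero entries can be partitioned into at most $2^{ag/10}$ classes of $\|\cdot\|_*$-diameter $O(\Delta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $u$ be such a vector and let $q=160T/g$. Note that $\Delta/q\ge T^3$. Keep each nonzero entry of $u$ independently with probability $1/q$, and call the result $u'$. With probability at least $2/3$, at most $4a/q$ entries are kept and no order skips $\Delta/2$ consecutive nonzero entries. There are at most $(2n+1)^{4a/q}\le2^{ag/20}$ such vectors $u'$.

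Let $H$ be the power of two in $(4a/q,8a/q]$. For each order and $0\le j\le H$, let $\zeta_j$ be the prefix sum of $u-qu'$ at the $j$-th kept entry, or at the end of the order if there is no such entry. This is a martingale with $\zeta_0=0$. Its increments have fourth moment $O(q^4)$, since the gaps are dominated by geometric variables.

Call an interval of indices \emph{rough} if $\zeta$ oscillates by more than $\Delta$ on it. Let $L$ be a power of two within a factor $2$ of $\Delta^2/q^2$. By Burkholder's inequality, an interval of length $b$ is rough with probability $O((b/L)^2)$. Put
\[
y=kH/L=O(ag/C_0^2),\qquad\varphi=\min\{1,H/L\}.
\]
Cut the index ranges of all orders into $y/\varphi$ \emph{top intervals} of length $\min\{H,L\}$. The expected number of their rough dyadic subintervals is $\sum_b(kH/b)\cdot O((b/L)^2)=O(y\varphi)$. Fix an outcome with the properties above and with $O(y\varphi)$ rough intervals. In this outcome, no interval of length one is rough.

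Halve rough intervals recursively until no piece is rough. The rough top intervals can be specified with $O(y\varphi\log(2/\varphi))=O(y)$ bits, and the rest of the partition with two bits per rough interval. Also record how $\lfloor\zeta/\Delta\rfloor$ changes between the left endpoints of consecutive pieces in the same order. There are $y/\varphi-k+O(y\varphi)=O(y)$ such changes, because $y/\varphi=k$ if $\varphi<1$. Each takes $O(1)$ bits. For large $C_0$, this is at most $ag/20$ bits in total. Together with $u'$, these data determine every prefix sum of $u$ up to $O(\Delta)$.
\end{proof}

The next proof looks for many nearly disjoint members of each class. It is modeled on the greedy argument for sunflowers~\cite{ER}.

\begin{lemma}\label{lem:transport}
Let $J$ be a $2^{-g}$-spread random set, and let $x\in\{0,\pm1\}^X$ be a $2$-subgaussian random vector with no zero entry outside $J$. With probability $1-o(1)$, the following holds. For every vector $w$ with odd integer entries that agrees with $x$ outside $J$ and has $\|w\|_\infty\le T$, there is $\chi\in\{\pm1\}^X$ with
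\[
\|\chi-w\|_*=O(\|w\|_\infty T\Delta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $\kappa=T^4$. We define deterministic set families $\mathcal A_1\subseteq\dots\subseteq\mathcal A_{T^3+1}=2^X$, each closed under taking subsets. Suppose $\mathcal A_{t+1}$ is given. For each $a>\Delta$ and each class of Lemma~\ref{lem:entropy}, greedily choose members $u_1,u_2,\dots$ with supports in $\mathcal A_{t+1}$. We require that each support has at least $a/2$ elements outside the earlier supports. Stop after $\kappa$ members, or earlier if no further choice is possible.

Let $Z$ be the union of the chosen supports. Define $\mu\in\{\pm1\}^Z$ by letting $\mu_p$ be the entry at $p$ of the first $u_j$ whose support contains $p$. Let $\mathcal A_t$ consist of the sets in $\mathcal A_{t+1}$ that have fewer than $a/2$ elements in each of these sets $Z$.

Since $|Z|\le\kappa a$, we have
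\[
\Prob\big[|J\cap Z|\ge a/2\big]\le(2e\kappa2^{-g})^{a/2},\qquad\Prob\big[\ip x\mu>\kappa a/20\big]\le e^{-\kappa a/3200}.
\]
For each $a$ there are at most $T^32^{ag/10}$ pairs $(Z,\mu)$. So with probability $1-o(1)$, we have $J\in\mathcal A_1$ and $\ip x\mu\le\kappa a/20$ for all pairs. Assume this from now on.

Start with $\chi=\operatorname{sign}(w)$. Then $(w-\chi)/2$ is a sum of at most $\|w\|_\infty$ \emph{layers} in $\{0,\pm1\}^J$. We process the layers one at a time in steps $t=1,2,\dots$, numbered consecutively across layers. At step $t$, the support of the current layer $u$ will lie in $\mathcal A_t$, and so will the set of elements flipped in any one earlier step. Let $a$ be the size of the support of $u$. If $a\le\Delta$, discard the layer.

Otherwise consider the sequence chosen for $t$ and the class of $u$. It has full length $\kappa$, since otherwise $u$ could have been appended. Thus $|Z|\ge\kappa a/2$. At least $(|Z\setminus J|-\ip x\mu)/2$ elements of $Z$ have $x_p=-\mu_p$. At most $T^3a/2$ elements of $Z$ belong to $J$ or were flipped before. Hence at least $\kappa a/5$ elements of $Z$ currently have $\chi_p=-\mu_p$.

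It follows that some $u_j$ equals $-\chi$ on at least $a/5$ elements of its support. Flip $\chi$ on these elements, and replace the layer by the restriction of $u_j$ to the rest of its support. Both sets lie in $\mathcal A_{t+1}$. The vector $\chi+2\sum(\text{layers})$ changes by $2(u_j-u)$, whose prefix norm is $O(\Delta)$.

Each step shrinks the layer by a factor $4/5$, so a layer is discarded after at most $4T$ steps. There are thus fewer than $T^3$ steps, and the total change is $O(\|w\|_\infty T\Delta)$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section, we prove our main result.

\begin{theorem}[Theorem~\ref{thm:upper} restated, main range]\label{thm:main}
If $T^8\le k\le n$, then $D(k,n)=O(\sqrt k\,T^{63/64})$.
\end{theorem}

This implies Theorem~\ref{thm:upper}. If $k<T^8$, we add orders until there are $T^8$ of them. If $k>n$, a random coloring gives $O(\sqrt{n\log(kn)})=O(\sqrt{k\log n})$. Bounded $n$ is trivial.

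\subsection{The Plan}

Before choosing any colors, we construct \emph{levels} $X=S_1\supseteq S_2\supseteq\cdots$. For level $j$, place a \emph{base checkpoint} after every $k2^{3g}$ elements of $S_j$ in each order. These define the \emph{base windows} of the level. Start with $P=S_j$, and repeat the following \emph{round} while $|P|>2^{-g-1}|S_j|$.

Let $\nu=\lceil T/\ell\rceil+1$. Construct absorbers $i=\nu,\nu-1,\dots,1$ by Lemma~\ref{lem:absorber}, all with $u=2^{-2\ell}|P|$. Absorber $\nu$ is built on $P$, and each subsequent one is built on the set $P'$ left by its predecessor. Absorber $1$ starts from the base checkpoints. Absorber $i\ge2$ starts from a checkpoint after every $k2^{2g+(i-1)\ell}$ elements of $P$. Write $J_i$ for the set $J$ of absorber $i$. The elements of the set $P'$ left by absorber $1$ are the \emph{ordinary} elements of the round. The next round uses the union of the $\nu$ sets $U$, which has size at most $2^{-\ell}|P|$.

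An element of $J_1$ is \emph{settled} if the sum of the labels of the round's ordinary elements, for absorber $1$, is odd at that element. Let $S_{j+1}$ consist of the last set $P$ and all unsettled absorber elements of level $j$.

\begin{lemma}\label{lem:plan}
The plan has $m\le T/g+1$ nonempty levels and $O((T/\ell)^2)$ absorbers. The union of all absorber sets is $2^{-g}$-spread. With probability $1-o(1)$, in every round and for all $i<\nu$,
\begin{equation}\label{eq:sparse}
\text{each window of absorber $i+1$ contains at most $2^{4\ell}k$ elements of $J_i$.}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Absorber $i$ starts with at most $2|P|2^{-2g-(i-1)\ell}$ checkpoints. Summing over $i$ and over the rounds, level $j$ has $O(K2^{-2g}|S_j|)$ absorber elements. Hence $|S_{j+1}|\le2^{-g}|S_j|$. Each level has $O(g/\ell)$ rounds, which gives both counts.

Given all earlier choices, $J_i$ is $16K2^{2\ell-2g-(i-1)\ell}$-spread. There are at most $T$ absorbers, so their union is spread with parameter $16KT2^{2\ell-2g}\le2^{-g}$. A window of absorber $i+1$ has at most $k2^{2g+i\ell}$ elements of $P$. The product of this number and the spread parameter of $J_i$ is $16K2^{3\ell}k$, so~\eqref{eq:spread} gives~\eqref{eq:sparse}.
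\end{proof}

Every element becomes ordinary or settled at exactly one level, and then leaves the construction. The absorber sets of one level are disjoint. Also $J_\nu=\emptyset$, since absorber $\nu$ has no checkpoints.

\subsection{Coloring from Coarse to Fine}

Let $N_\rho$ be the set of ordinary elements of round $\rho$. Let $R_\rho$ and $I_\rho^-$ refer to absorber $1$ of that round. That absorber will take care of $N_\rho\cap I_\rho^-$. The remaining error of a coloring $x$ at level $j$ is
\[
e_j(I)=\sum_{\rho\text{ in level }j}x\big(N_\rho\cap(I\setminus I_\rho^-)\big).
\]

\begin{lemma}\label{lem:ordinary}
For every plan, there is a random $\pm1$ coloring $x$ of all ordinary elements such that:
\begin{enumerate}
\item[(a)] $x$ is $2$-subgaussian, and the concatenation of all vectors $R_\rho(x|_{N_\rho})$ is $O(\sigma)$-subgaussian;
\item[(b)] with probability $1-o(1)$, every prefix satisfies $|\sum_je_j(I)|=O(\sqrt{kgT})$.
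\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ordinary}]
Let $N^j$ be the set of ordinary elements of level $j$, and put $I^j=\bigcup_\rho(N_\rho\cap I_\rho^-)$, with the union over the rounds of that level. As $I$ grows along one order, so does $I^j$. The sets $I^j$ are therefore initial segments of a second order on $N^j$. If the last element of $I$ lies in the base window $W$, we say that $I$ \emph{ends in} $W$. In that case
\begin{equation}\label{eq:twoorders}
e_j(I)=x(N^j\cap I)-x(I^j)=x(W\cap N^j\cap I)-x(W\cap I^j),
\end{equation}
because the base checkpoints belong to absorber $1$ of every round.

\paragraph{The walks.}
We apply Lemma~\ref{lem:walk} to $N^m,N^{m-1},\dots,N^1$ in turn, each time starting from zero. Each base window $W$ gives two tracks, namely $W\cap N^j$ in its two orders. Before level $j$ starts, each of its base windows is declared \emph{hot} or \emph{cold} by the rule below. We use block size $64k$ for cold windows and $\lceil64k/T\rceil$ for hot ones. The hypothesis of Lemma~\ref{lem:walk} holds if no element lies in more than $2k/T$ hot windows. If some element does, we declare a failure and treat all windows as cold.

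For $r_p$ we use the residual of $p$ in absorber $1$ of its round, placing different rounds in orthogonal spaces. For $s_p$ we use the indicator vector of the dyadic intervals that contain $p$ in the $2k$ orders on $N^j$, divided by $\sqrt{2k(T+1)}$. Part (a) now follows from Lemma~\ref{lem:walk}.

\paragraph{The rule.}
View all walks as a single martingale $x_t$, and let $a_t(I)$ be the value of $\sum_je_j(I)$ at $x_t$. For a base window $W$ of level $j$, choose the following \emph{representative} prefixes: the prefix just before $W$, one after every $k$ elements of $S_j$ in $W$, and every checkpoint in $W$ of an absorber $1$ of a level $j'>j$. Consecutive checkpoints of such an absorber are separated by at least $k$ elements of $S_j$. So there are at most $2^{4g}$ representatives.

Let $\lambda=\sqrt{g/(kT)}$, and let $Z_W$ be the average over the representatives $I$ of
\[
\cosh(\lambda a_t(I))\exp\big(-\lambda^2[a(I)]_t/2\big).
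\]
This is a nonnegative continuous martingale starting at $1$. Stop it when it reaches $T$ or when level $j$ starts. The window is hot if $Z_W$ has reached $T$.

\paragraph{Few windows are hot.}
Fix $p\in N^j$, and let $M$ be the sum of $Z_W$ over the $k$ base windows of level $j$ that contain $p$. Then $M_0=k$. By It\^o's formula, $dZ_W$ is a linear combination of the $da(I)$ whose coefficients have total absolute value at most $\lambda T$. By~\eqref{eq:twoorders}, each $da(I)$ is a signed sum over at most $2(T+1)$ dyadic intervals of the level being colored. The $k$ windows use intervals from different orders. Thus $dM=\ip\theta{\sum_qs_q\,dx_q}$, where
\[
|\theta|^2\le2k(T+1)\cdot k\cdot(\lambda T)^2\cdot2(T+1)=O(kT^4).
\]
By Lemma~\ref{lem:walk}(d), $[M]_\infty=O(kT^6)$ with high probability. The probability that this holds and $M$ reaches $2k$ is at most $e^{-\Omega(k/T^6)}\le e^{-\Omega(T^2)}$. So with high probability, $p$ lies in at most $2k/T$ hot windows. Hence no failure occurs.

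\paragraph{The error.}
Lemma~\ref{lem:walk}(b) and~\eqref{eq:twoorders} give the following bounds with high probability. Each $|e_j(I)|$ is $O(\sqrt{kgT})$, and it is $O(\sqrt{kg})$ if $I$ ends in a hot window of level $j$. Moreover $[a(I)]_\infty=O(kT)$, since $m(4g+2)=O(T)$.

Fix a nonempty prefix $I$, and let $j$ be the smallest level at which it ends in a cold window $W$. Such a level exists because all windows of level $m$ are cold. When level $j$ starts, every term in the average $Z_W$ is at most $T2^{4g}$. So every representative $I'$ satisfies
\[
\Big|\sum_{j'>j}e_{j'}(I')\Big|=O(g/\lambda+\lambda kT)=O(\sqrt{kgT}).
\]
Let $I'$ be the largest representative contained in $I$. Passing from $I'$ to $I$ changes this sum by the sum of $x$ over a set of at most $k$ elements, determined by the plan, $I$ and $j$. With high probability all such sums are $O(\sqrt{kT})$. Level $j$ contributes $O(\sqrt{kgT})$. At the levels $j'<j$, the prefix ends in hot windows, and these levels contribute $O(m\sqrt{kg})=O(\sqrt{kgT})$.
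\end{proof}

\subsection{Absorbing the Long-Range Error}

A single absorber may produce entries of size $\sqrt T$, which is too large for Lemma~\ref{lem:transport}. We keep only a part of size about $\sqrt\ell$ and pass the rest to the next absorber.

Fix a plan satisfying~\eqref{eq:sparse}, a round and an index $i<\nu$. Call $y\in\R^{J_i}$ \emph{light} if the following conditions hold. In them, $R$, $\theta_I$, $I^-$ and the windows refer to absorber $i+1$.
\begin{enumerate}
\item[(L1)] $|\ip\theta{Ry}|\le\sqrt\ell\,|\theta|$ whenever $\theta$ is some $\theta_I$ or a coordinate vector of $\R^{J_{i+1}}$.
\item[(L2)] $|y(I\setminus I^-)|\le\sqrt k$ for every prefix $I$.
\item[(L3)] $\sum_{p\in W}|y_p|\le k$ for every window $W$.
\end{enumerate}
We define a seminorm $\|\cdot\|_{(i)}$ on the space $E$ of absorber $i$ through its unit ball. A vector $Y$ lies in this ball if its $\R^{J_i}$-component is within $\ell_\infty$-distance $\sqrt\ell$ of a light vector, and $|\ip{\theta_I}Y|\le\sqrt{KkT}$ for the vectors $\theta_I$ of absorber $i$. The ball is symmetric and convex. For $i=\nu$, the space is $\{0\}$.

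\begin{lemma}\label{lem:light}
Take an independent standard Gaussian vector $G$ in the space of each absorber of the plan. The expected maximum of $\|G\|_{(i)}$ over all absorbers is $O(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
The mean of a seminorm of a Gaussian vector is at most a constant times its median. So it suffices to verify each defining condition, up to a constant factor, with high probability. For $\ip{\theta_I}G$ this is the Gaussian tail bound.

For $p\in J_i$, let $\psi_p=\operatorname{sign}(G_p)\max\{|G_p|-5\sqrt\ell,0\}$. These variables are independent and symmetric. Direct integration gives $\E e^{|\psi_p|}\le1+2^{-12\ell}$, and $\E e^{t\psi_p}\le\exp(2^{-12\ell}t^2)$ for $|t|\le\sqrt\ell$. Markov's inequality for $\exp(\pm\sqrt\ell\ip a\psi/\alpha)$ then shows that, with high probability,
\begin{equation}\label{eq:bernstein}
|\ip a\psi|=O(\alpha T/\sqrt\ell)\qquad\text{for any fixed $a$ with }\|a\|_\infty\le\alpha\text{ and }|a|\le2^{5\ell}\alpha .
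\end{equation}
Let $R$ be the residual map of absorber $i+1$, restricted to $\R^{J_i}$. Let $\Pi$ project onto the eigenvectors of $R^\top R$ with eigenvalue above $2^{9\ell}$. Then $\Pi\preceq2^{-9\ell}R^\top R$, so $|\Pi e_p|\le2^{-4.5\ell}$. Put $y=(\Id-\Pi)\psi$. By~\eqref{eq:bernstein}, $\|\Pi\psi\|_\infty\le2^{-4\ell}$. Hence $|G_p-y_p|\le6\sqrt\ell$ for all $p\in J_i$.

For (L1), let $|\theta|=1$ and $a=(\Id-\Pi)R^\top\theta$. Then $|a|\le2^{4.5\ell}$ and $|a_p|\le|R(\Id-\Pi)e_p|\le|Re_p|\le K^{-1/2}$. So~\eqref{eq:bernstein} gives $|\ip\theta{Ry}|=O(T/\sqrt{K\ell})=O(\sqrt\ell)$.

For (L2), let $a=(\Id-\Pi)\mathbf 1_{J_i\cap(I\setminus I^-)}$. By~\eqref{eq:sparse}, $|a|\le2^{2\ell}\sqrt k$ and $|a_p|\le1+2^{-2.5\ell}\sqrt k$. Apply~\eqref{eq:bernstein} with $\alpha=\sqrt k/T$.

For (L3), condition~\eqref{eq:sparse} gives $\sum_{p\in W}|(\Pi\psi)_p|\le k$ and $\E\exp(\sum_{p\in W}|\psi_p|)\le\exp(2^{-8\ell}k)$. Since $k\ge T^8$, we get $\sum_{p\in W}|y_p|\le2k$ with high probability.
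\end{proof}

\begin{lemma}\label{lem:chain}
Consider a round $\rho$ of a plan satisfying~\eqref{eq:sparse}. Let $x\in\{\pm1\}^{N_\rho}$ satisfy $\|R_\rho x\|_{(1)}=O(\sigma)$. Then there is an integer vector $w_\rho$, supported on the absorbers of the round and odd exactly at its settled elements, such that $\|w_\rho\|_\infty=O(\sigma\sqrt\ell)$ and
\[
|x(I_\rho^-)+w_\rho(I)|=O\big(\nu\sigma\sqrt{KkT}\big)\qquad\text{for every prefix }I.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Apply absorber $1$ to $x$. By Lemmas~\ref{lem:talagrand} and~\ref{lem:light}, we may fix an outcome $\xi$ with $\|\xi\|_{(1)}=O(1)$. The resulting $v_1\in\Z^{J_1}$ is odd exactly at the settled elements, and $|x(I_\rho^-)+v_1(I)|=O(\sigma\sqrt{KkT})$. It also has the following property for $i=1$:
\begin{equation}\label{eq:invariant}
\|v_i-y_i\|_\infty=O(\sigma\sqrt\ell),\quad\text{where $y_i$ is $O(\sigma)$ times a light vector.}
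\end{equation}

Given $y_i$ with $i<\nu$, we use the notation of absorber $i+1$. Write $y_i$ as an odd integer vector plus some $x_0\in[-1,1]^{J_i}$. Run the walk of Lemma~\ref{lem:walk} from $x_0$, with no tracks, with $s_p=0$, and with the residuals of absorber $i+1$. This rounds $y_i$ to $z_i=y_i+x_\infty-x_0\in2\Z^{J_i}$.

We have $1-x_{0,p}^2\le2|y_{i,p}|$. By (L3) and Lemma~\ref{lem:walk}(a), with high probability $|(z_i-y_i)(I\setminus I^-)|=O(\sqrt{\sigma kT})$. By Lemmas~\ref{lem:walk}(c), \ref{lem:talagrand} and~\ref{lem:light}, with probability at least $1/2$ we have $\|R(z_i-y_i)\|_{(i+1)}=O(\sigma)$. Fix an outcome with all these properties.

Now apply absorber $i+1$ to $-z_i$, and fix $\xi$ with $\|\xi\|_{(i+1)}=O(1)$. The resulting $v_{i+1}$ is even. It is the $\R^{J_{i+1}}$-component of
\[
-Ry_i+Y,\qquad\text{where }Y=\xi-R(z_i-y_i).
\]
By (L1), the first term contributes $O(\sigma\sqrt\ell)$ to each entry. Since $\|Y\|_{(i+1)}=O(\sigma)$, property~\eqref{eq:invariant} holds for $i+1$. The vector $y_{i+1}$ comes from $Y$ alone, whose bound does not depend on $y_i$. Hence the constants do not grow with $i$. By~\eqref{eq:absorb}, (L1) and (L2),
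\[
|v_{i+1}(I)-z_i(I)|\le|\ip{\theta_I}{-Ry_i+Y}|+|z_i(I\setminus I^-)|=O\big(\sigma\sqrt{KkT}\big).
\]
Since $v_\nu=0$, summing these bounds shows that $w_\rho=\sum_{i<\nu}(v_i-z_i)$ has the required prefix sums. The sets $J_i$ are disjoint and $\|z_i-y_i\|_\infty\le2$, which gives the bound on its entries.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the plan, and then draw $x$ as in Lemma~\ref{lem:ordinary}. Let $J$ be the union of all absorber sets. Every element outside $J$ is ordinary, so Lemma~\ref{lem:transport} applies to $J$ and $x$. Given a plan satisfying~\eqref{eq:sparse}, Lemmas~\ref{lem:ordinary}(a), \ref{lem:talagrand} and~\ref{lem:light} show that $\max_\rho\|R_\rho(x|_{N_\rho})\|_{(1)}=O(\sigma)$ with probability at least $0.9$. Fix an outcome in which this bound, \eqref{eq:sparse}, Lemma~\ref{lem:ordinary}(b) and the conclusion of Lemma~\ref{lem:transport} all hold.

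Let $w=x+\sum_\rho w_\rho$, with $w_\rho$ from Lemma~\ref{lem:chain}. Every element receives exactly one odd contribution, at the level where it is ordinary or settled. Thus $w$ has odd entries, and it agrees with $x$ outside $J$. An element lies in at most one absorber per level, so $\|w\|_\infty=O(m\sigma\sqrt\ell)\le T$. Also,
\[
w(I)=\sum_je_j(I)+\sum_\rho\big(x(N_\rho\cap I_\rho^-)+w_\rho(I)\big).
\]
The coloring $\chi$ provided by Lemma~\ref{lem:transport} therefore satisfies
\[
\frac{\|\chi\|_*}{\sqrt k}=O\left(\sqrt{gT}+\sigma\frac{T^2}{\ell^2}\sqrt{KT}+\sigma\frac Tg\sqrt\ell\cdot\frac{T^{3/2}}g\right).
\]
By~\eqref{eq:params}, the three terms have orders $T^{63/64}$, $\sigma T^{56/57}$ and $\sigma T^{299/304}$. Both $56/57$ and $299/304$ are less than $63/64$, which proves the theorem.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The construction places a Hadamard matrix at every node of a binary tree. Li and Nikolov~\cite{LN} use a similar product with a tree to separate discrepancy from the determinant lower bound.

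\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s$ be the largest power of two with $2s+1\le k$. Take a Hadamard matrix $H$ of order $s$ whose first column is all ones, and let $A_i=\{j:H_{ij}=1\}$. If $\chi\in\{\pm1\}^s$ has coordinate sum $t$, then
\begin{equation}\label{eq:hadamard}
\sum_{i=1}^s\chi(A_i)^2=\frac14\big|H\chi+t\mathbf 1\big|^2=\frac14\big(s^2+2st\chi_1+st^2\big)\ge\frac{s^2}8 .
\end{equation}
For $s\ge2$ the last step uses $2t\chi_1+t^2\ge-1$, and for $s=1$ it uses $t=\chi_1$.

Take a complete binary tree of depth $h=\lfloor\log(n/s+1)\rfloor$. Put a copy of $[s]$ at each internal node $v$, and write $A_i^v$ for its copy of $A_i$. We define $2s+1$ orders recursively, where $L$ and $R$ denote the two subtrees of $v$:
\[
\pi_0:\ L,\ R,\ v;\qquad\pi_i:\ L,\ A_i^v,\ R,\ v\setminus A_i^v;\qquad\pi_i':\ A_i^v,\ L,\ R,\ v\setminus A_i^v .
\]
Append any unused elements to the end of every order, and repeat orders until there are $k$.

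A leaf contains no elements, but it marks a position in each order. Let $I_0,I_i,I_i'$ be the prefixes ending there. For every coloring $\chi$,
\[
2\chi(I_i)-\chi(I_0)-\chi(I_i')=\sum_v\varepsilon_v\,\chi(A_i^v).
\]
The sum is over the ancestors of the leaf, with $\varepsilon_v=1$ for a right turn and $\varepsilon_v=-1$ for a left turn. For a uniformly random leaf, its terms are martingale differences. Choosing $i$ uniformly as well, \eqref{eq:hadamard} shows that the sum has second moment at least $hs/8$. Hence $4\|\chi\|_*\ge\sqrt{hs/8}=\Omega(\sqrt{k\log(2n/k)})$.
\end{proof}

\section{Decision Stumps}\label{sec:stumps}

\begin{proof}[Proof of Corollary~\ref{cor:stumps}]
Sort $n$ points of $\R^d$ along each coordinate, breaking ties arbitrarily. Under the uniform distribution, the correlation of a stump with a labeling $\chi$ is $\pm(2\chi(I)-\chi(X))/n$ for some prefix $I$. As in~\cite{CLZ}, a set counted by $n_\gamma(d)$ must therefore satisfy $\gamma n\le3D(d,n)$. By Theorem~\ref{thm:upper}, this first gives $\log n=O(\log(d/\gamma))$ and then the stated upper bound.

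Conversely, any $d$ orders are realized by mapping each element to its vector of ranks. Every prefix is then cut off by a stump of either sign. Since
\[
|\chi(I)|\le\max\big\{|\chi(X)|,\,|2\chi(I)-\chi(X)|\big\},
\]
we have $n_\gamma(d)\ge n$ whenever $D(d,n)\ge\gamma n$. Take $n=\lfloor c\gamma^{-1}\sqrt{d\log(1/(\gamma^2d))}\rfloor$ for a small constant $c>0$. If $\gamma^2d$ is sufficiently small, then $n/d\ge(\gamma^2d)^{-1/4}$, and Theorem~\ref{thm:lower} gives $D(d,n)\ge\gamma n$.
\end{proof}

\end{document}
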